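# The Simplex Method: The Worst Case on the Generalized BCC Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract:** The linear programming relaxation of the shortest path problem in the $m$-dimensional body-centered cubic (BCC) grid has $m$ equations, $2m+2^m$ columns and two weights, $u$ for axis steps and $w$ for diagonal steps. It is known that $m$ well-chosen pivots suffice to solve it. We determine how long the simplex method can run when the pivots are chosen badly. For all positive weights, the largest number of distinct basic solutions in a run, over all targets, starting bases and pivot choices, is $2^{(1/2+o(1))m^2}$. On the exponential scale, this is the square root of the number of feasible bases of a generic target. If $w/u\le m/\log m$, then Bland's rule reaches this length from the basis of axis steps, for a suitable target and a suitable numbering of the steps. We also solve the general problem. If the matrix entries and the costs come from a fixed finite set $E$ of integers containing 0 and 1, then the longest run on a standard-form program with $m$ equations has $|E|^{(1/2+o(1))m^2}$ distinct basic solutions.

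**Keywords:** digital geometry; BCC grid; chamfer distances; linear programming; simplex method; Bland's rule; monotone paths

## 1. Introduction

Chamfer distances measure the cheapest path between two grid points when each type of step has its own weight [1]. The BCC grid and its higher-dimensional versions [2] are convenient for this purpose, since they have only two types of steps. Kovács, Nagy, Stomfai, Turgay and Vizvári [3] obtained the distance in every dimension by the simplex method and one Gomory cut. They start from the basis of axis steps, and their sequence of bases reaches the optimum of the relaxation in at most $m$ pivots. They also point out that other columns could have entered, and that the number of candidate bases grows quickly with the dimension.

This suggests the question studied here: *how many of those bases can the simplex method pass through before it finds the distance?* A generic target has $2^{(1-o(1))m^2}$ feasible bases. We show that the longest run has $2^{(1/2+o(1))m^2}$ distinct basic solutions. This is superpolynomial even in the number of columns.

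Long simplex runs go back to Klee and Minty [4]. Avis and Chvátal [5] adapted their example to Bland's rule [6], and Amenta and Ziegler [7] gave a general framework. These constructions are not confined to a fixed set of matrix entries. Long runs with entries $0,\pm1$ are known for network problems [8] and for the Birkhoff polytope [9]; see also [10]. The examples in [8,9] have polynomially many columns, hence at most $2^{O(m\log m)}$ bases, and their costs are not bounded. In the other direction, Kitahara and Mizuno [11] gave an upper bound valid for every pivot rule, but it depends on the right-hand side. For bounded entries and an arbitrary right-hand side, we know of no earlier lower bound of the form $2^{\Omega(m^2)}$. Nor do we know an upper bound that improves the leading term in the exponent of the number of bases. Our bounds do both, and their leading terms agree.

Section 2 describes the model, and Section 3 collects the facts needed from linear programming. Section 4 proves the upper bound. Section 5 constructs a program on which Bland's rule acts as a counter, and Section 6 removes its large coefficients. Section 7 places the counter in the BCC grid, and Section 8 concludes the paper. Logarithms are to base 2.

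## 2. The BCC Grid and Its Linear Programming Model

The grid $\mathbb B^m$ consists of the points of $\mathbb Z^m$ whose coordinates all have the same parity. Its *axis steps* $\pm2e_i$ have weight $u>0$. Its *diagonal steps* are the vectors of $\{\pm1\}^m$ and have weight $w>0$. Let $A$ be the matrix whose columns are the steps, and let $c$ be the vector of their weights. The relaxation of the shortest path problem from the origin to a target $b=(p_1,\dots,p_m)^T$ is

$$\min c^Tx,\qquad Ax=b,\qquad x\ge0. \tag{1}$$

The analysis in [3] is carried out in the cone

$$p_1>p_2>\dots>p_m>0, \tag{2}$$

where the *axis basis* $\{2e_1,\dots,2e_m\}$ is feasible. We call a target *generic* if it lies on no hyperplane spanned by steps.

## 3. Theoretical Bases from Linear Programming

### 3.1. Runs of the Simplex Method

Consider a program

$$\min c^Tx,\qquad Gx=b,\qquad x\ge0, \tag{3}$$

where $G$ has $m$ rows and rank $m$. We describe a column $g_j$ together with its cost by the inequality $g_j^T\pi\le c_j$. The *multiplier* of a basis $B$ is the vector $\pi$ satisfying the inequalities of $B$ with equality. A column has negative reduced cost exactly when the multiplier *violates* its inequality. The basis is *feasible* if $B^{-1}b\ge0$, and *strictly feasible* if all components of $B^{-1}b$ are positive.

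A *run* is a finite sequence of feasible bases in which each basis arises from the previous one by a pivot: a violated column enters, and a column selected by the ratio test leaves. The *length* of the run is the number of its distinct basic solutions. Thus degenerate pivots are not counted, and the counted solutions have distinct objective values. Under *Bland's rule* the columns are numbered, and the first violated column enters. Ties in the ratio test will not occur in our constructions.

**Lemma 1.** *Let $B$ and $B'$ be strictly feasible bases, where $B'$ arises by replacing $g$ with $g'$. If $g'$ is violated at $B$, then the pivot in which $g'$ enters is nondegenerate and leads to $B'$.*

**Proof.** The solutions of $Gx=b$ supported on $B\cup\{g'\}$ form a line, parametrized by the variable $t$ of $g'$. The two basic solutions correspond to $t=0$ and to some $t'>0$. The variables of $B\setminus\{g\}$ are positive at both points, while that of $g$ reaches zero at $t'$. Hence the ratio test selects only $g$. $\square$

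### 3.2. The Number of Feasible Bases

**Lemma 2.** *For a generic target, problem (1) has $2^{m^2+O(m\log m)}$ feasible bases.*

**Proof.** There are at most $\binom{2m+2^m}{m}$ bases. A $j$-dimensional subspace projects injectively onto some $j$ coordinates, so it contains at most $2^j$ diagonal steps. Therefore at least $\prod_{j<m}(2^m-2^j)\ge 2^{m^2-m}$ ordered bases consist of diagonal steps. Exactly one of the $2^m$ ways of changing the signs of the columns of such a basis is feasible. This gives at least $2^{m^2-2m}/m!$ feasible bases. $\square$

## 4. An Upper Bound for All Pivot Rules

Let $G$ and $c$ be integer, and let $b$ be arbitrary. Let $M\ge1$ bound the absolute values of all minors of the matrix obtained by adding the row $c^T$ to $G$. We write $G_F$ for the columns in $F$, and $G_{I,F}$ for their rows in $I$.

We shall reveal the columns of a basis in decreasing order of their variables. The $k$ leading columns, read on only $k+1$ rows, determine the objective value approximately. Along a fixed run, a somewhat better approximation determines these columns on all rows. Thus only about half of the basis matrix has to be revealed.

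The first lemma is of the kind used in [11]. The principle that large variables stay positive is familiar from proximity arguments such as that of Tardos [12].

**Lemma 3.** *Any two basic solutions $x,x'$ of a run satisfy $\|x-x'\|_\infty\le M\,|c^Tx-c^Tx'|$.*

**Proof.** By Cramer's rule, a pivot adds to the solution a vector $\lambda h$, where $\lambda\ge0$ and $h$ is an integer vector with $\|h\|_\infty\le M$. Since $c^Th$ is a negative integer, the objective decreases by at least $\lambda$. Sum over the pivots between $x$ and $x'$. $\square$

**Lemma 4.** *Let $x$ be the solution of a feasible basis $B$. Let $\emptyset\ne F\subseteq B$, and let $I$ be a set of $|F|$ rows such that $G_{I,F}$ is nonsingular. Put*

$$\xi=G_{I,F}^{-1}b_I,\qquad \gamma=c_F^T\xi,\qquad \eta=\|b-G_F\xi\|_\infty,\qquad \nu=\max_{j\in B\setminus F}x_j,$$

*with $\nu=0$ if $F=B$. Then*

$$\eta\le mM\nu,\qquad |c^Tx-\gamma|\le mM\nu,\qquad \nu\le mM\eta. \tag{4}$$

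**Proof.** The rows $I$ of $Gx=b$ give $\xi=x_F+\sum_{j\in B\setminus F}x_jG_{I,F}^{-1}G_{I,j}$. Hence

$$\begin{pmatrix}b-G_F\xi\\ c^Tx-\gamma\end{pmatrix}=\sum_{j\in B\setminus F}x_j\left[\begin{pmatrix}g_j\\ c_j\end{pmatrix}-\begin{pmatrix}G_F\\ c_F^T\end{pmatrix}G_{I,F}^{-1}G_{I,j}\right].$$

By the Schur complement formula, each entry in the brackets is zero or, up to sign, a minor divided by the nonzero integer $\det G_{I,F}$. This proves the first two inequalities.

For $j\in B\setminus F$, the $j$-th component of $B^{-1}(b-G_F\xi)$ is $x_j$. The entries of $B^{-1}$ have absolute value at most $M$, which proves the third. $\square$

**Theorem 1.** *Let $C\ge1$ and $q\ge2$. Assume that for every nonempty set $I$ of rows, the pairs $(G_{I,j},c_j)$ take at most $Cq^{|I|}$ values. Then, for every positive integer $r$, each run has length at most*

$$q^{\,m^2/2+mr/2+m}\,(mC)^m\,\bigl(3\cdot2^m m^4M^4\bigr)^{\lceil m/r\rceil}. \tag{5}$$

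*In particular, if $C$ and $q$ are fixed and $\log M=O(m\log m)$, the length is at most $q^{\,m^2/2+O(m^{3/2}\sqrt{\log m})}$.*

**Proof.** Fix a run. For each of its basic solutions $x$, fix a basis and list its columns in nonincreasing order of their variables. Let $F_k(x)$ be the list of the first $k$ columns, and let $n_k$ be the number of distinct lists $F_k(x)$. Then $n_0=1$, and $n_m$ is the length of the run. We claim that, for $0\le k<l\le m$,

$$n_l\le n_k\cdot 3\cdot2^m m^4M^4\cdot\bigl(mCq^{l+1}\bigr)^{l-k}. \tag{6}$$

For each $x$, apply Lemma 4 with $F=F_l(x)$ and a suitable $I$. Choose a row $i$ in which the maximum defining $\eta$ is attained. The *record* of $x$ consists of

- the list $F_k(x)$;
- the set $I$ and the row $i$;
- for each of the next $l-k$ columns, in order, its cost and its entries in the rows $I\cup\{i\}$.

There are at most $n_k2^m m(Cq^{l+1})^{l-k}$ records. A record determines $\xi$, $\gamma$ and $\eta$. We count the lists $F_l(x)$ belonging to one record.

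**Case 1,** $\eta=0$. By (4), $c^Tx=\gamma$. At most one solution of the run has this objective value.

**Case 2,** $\eta>0$. By (4), the value $c^Tx$ lies in the interval of length $2m^2M^2\eta$ centered at $\gamma$. Also, by the ordering of the columns,

$$x_j\ge\nu\ge\frac{\eta}{mM}\qquad\text{for all } j\in F_l(x).$$

Divide the interval into $3m^3M^4$ equal parts. From each part containing an objective value of the run, select one corresponding solution $x'$. If $c^Tx$ lies in the same part, Lemma 3 gives $\|x-x'\|_\infty\le2\eta/(3mM)$. Hence every column of $F_l(x)$ belongs to the support of $x'$, which has at most $m$ elements. Each part therefore allows at most $m^{l-k}$ continuations of $F_k(x)$.

This proves (6). Apply it successively with $k=0,r,2r,\dots$ and $l=\min(k+r,m)$. Since $(l-k)l=\frac12(l^2-k^2)+\frac12(l-k)^2$, the exponents $(l-k)(l+1)$ add up to at most $m^2/2+mr/2+m$. This gives (5). The last statement follows with $r=\lceil\sqrt{m\log m}\,\rceil$. $\square$

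**Theorem 2.** *For all real weights $u,w>0$ and every target, each run on problem (1) has length at most*

$$2^{\,m^2/2+O(m^{3/2}\sqrt{\log m})},$$

*with an absolute implied constant.*

**Proof.** The minors of $A$ have absolute value at most $M_0=2^m m!$. By Cramer's rule, the condition that an entering column is violated has the form $\alpha u+\alpha'w<0$, with integers $|\alpha|,|\alpha'|\le(m+1)M_0$. Feasibility and the ratio test do not depend on the weights.

Consequently, the positive ratios $w/u$ for which a given run is valid form a nonempty open interval. Its endpoints are fractions of nonnegative integers not exceeding $(m+1)M_0$, where $0=0/1$ and $\infty=1/0$. Their mediant lies in the interval. We may thus assume that $u$ and $w$ are integers not exceeding $2(m+1)M_0$, and then $\log M=O(m\log m)$.

On $k$ rows, the diagonal steps have $2^k$ restrictions and the axis steps have at most $2k+1$. Theorem 1 applies with $q=2$ and $C=3$. $\square$

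## 5. A Counter Driven by Bland's Rule

Fix a finite set $E$ of integers containing 0 and 1. Put $q=|E|$ and $\Delta=\max_{e\in E}|e|$. Fix a power of two $\beta>8\Delta$.

The *counter* is a program with $n+1$ rows, whose multipliers are denoted by $y_1,\dots,y_n,z$. As in the examples of Klee and Minty, progress at one level restarts all later levels. Here level $i$ has $N_i=q^{i-1}$ positions, and all levels use the same variable $z$ for the restart.

List the vectors of $E^{i-1}$ in increasing order, comparing two vectors at the last coordinate in which they differ. If $s$ is the $t$-th vector, put $f_{i,t}(y)=\sum_{j<i}s_jy_j$. The columns of the counter are given in Table 1.

**Table 1.** The columns of the counter, for levels $1\le i\le n$.

| Column | Inequality | Range |
|---|---|---|
| digit $D(i,t)$ | $y_i+f_{i,t}(y)\le\beta^i$ | $1\le t\le N_i$ |
| link $L(i,t)$ | $z+y_i+f_{i,t}(y)\le\beta^i$ | $2\le t\le N_i$ |
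| reset $R(i)$ | $y_i-2\beta^iz\le2\beta^i$ | |
| link $L_0$, of level 0 | $z\le0$ | |

The numbering begins with the *front columns* $L_0,D(1,1),\dots,D(n,1)$. They are followed by the blocks

$$L(i,2),\ D(i,2),\ L(i,3),\ D(i,3),\ \dots,\ L(i,N_i),\ D(i,N_i),\ R(i),$$

in the order $i=n,n-1,\dots,1$.

A set of columns is *admissible* if it consists of one link and of one digit or reset at each level $1,\dots,n$, and every reset in it has a larger level than the link.

**Lemma 5.** *For $b=(T^n,\dots,T,1)^T$ with $T$ sufficiently large, every admissible set is a strictly feasible basis.*

**Proof.** Let the link have level $i$. Order the rows as $y_1,\dots,y_i,z,y_{i+1},\dots,y_n$. Order the columns correspondingly, with the link in the position of $z$. The matrix is upper triangular with unit diagonal.

Back substitution gives $x_l=T^{n+1-l}+O(T^{n-l})$ for the columns of levels $l=n,\dots,i+1$, as $T\to\infty$. The variable of the link is $1+\sum2\beta^lx_l$, summed over the resets. It is positive and is $O(T^{n-i})$. Hence the same formula for $x_l$ holds for $l=i,\dots,1$. There are only finitely many admissible sets, so one $T$ serves for all. $\square$

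The choice of $\beta$ gives the following estimate for every $\lambda>0$:

$$|y_j|\le2\lambda\beta^j\ \text{ for all } j<i\quad\Longrightarrow\quad|f_{i,t}(y)|\le\frac{2\lambda\Delta\beta^i}{\beta-1}\le\frac{\lambda\beta^i}{4}. \tag{7}$$

**Lemma 6.** *If an admissible basis has digits at levels $1,\dots,i$, then its multiplier satisfies*

$$\tfrac34\beta^i\le y_i\le\tfrac54\beta^i\qquad\text{and}\qquad f_{i,t+1}(y)\ge f_{i,t}(y)+1\quad(1\le t<N_i).$$

**Proof.** The first statement follows by induction from (7) with $\lambda=1$. Let $j$ be the last coordinate in which the two coefficient vectors differ. This coordinate contributes at least $\frac34\beta^j$ to the difference. By (7), the earlier coordinates contribute at least $-\frac12\beta^j$. The difference is therefore at least $\beta^j/4\ge1$. $\square$

An admissible basis is *at rest in position* $(t_1,\dots,t_n)$ if it contains the digits $D(i,t_i)$ and its multiplier has $z=0$. The front columns form a basis at rest in position $(1,\dots,1)$.

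**Theorem 3.** *With the right-hand side of Lemma 5, Bland's rule started from the front columns visits all $q^{n(n-1)/2}$ positions. All bases on the way are admissible, and their multipliers satisfy*

$$|z|\le\beta^n,\qquad |y_l|\le2\beta^{2n}\quad(1\le l\le n). \tag{8}$$

**Proof.** Consider a basis at rest in a position other than $(N_1,\dots,N_n)$. Let $i$ be the largest level with $t_i<N_i$. We identify the first violated column at each of the next pivots. Every replacement described below yields an admissible set, so by Lemmas 1 and 5 it is the replacement made by the ratio test.

**Step 1, changing the link.** By Lemma 6, the columns $D(h,t)$ and $L(h,t)$ are violated exactly when $t>t_h$. Neither $L_0$ nor any reset is violated. Thus $L(i,t_i+1)$ enters and replaces the old link. The vector $y$ does not change, and

$$z=f_{i,t_i}(y)-f_{i,t_i+1}(y)\in[-\beta^i/2,\,-1].$$

Put $\zeta=-1-z\ge0$.

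**Step 2, entering the resets.** Suppose that $i\le l\le n$ and that resets have replaced the digits at exactly the levels greater than $l$. Initially $l=n$. The values $y_1,\dots,y_l,z$ are the same as after Step 1, while $y_h=-2\beta^h\zeta$ for $h>l$. By (7) with $\lambda=1+\zeta$,

$$y_h+f_{h,t}(y)\le-2\beta^h\zeta+\tfrac14(1+\zeta)\beta^h\le\beta^h\qquad(h>l).$$

So no digit of a level $h>l$ is violated. The same holds for $i<h\le l$, because $t_h=N_h$. As $z<0$, no link of a level greater than $i$ is violated either. The front columns are satisfied.

If $l>i$, then $y_l>0\ge2\beta^l(1+z)$. Hence $R(l)$ is the first violated column, and it replaces $D(l,N_l)$. In this way $R(n),\dots,R(i+1)$ enter one after another.

**Step 3, advancing the digit.** Now $l=i$, and no column before block $i$ is violated. In this block the columns with $t\le t_i$ are satisfied, and $L(i,t_i+1)$ is basic. Thus $D(i,t_i+1)$ enters and replaces $D(i,t_i)$. After this pivot, $z=0$ and $y_h=2\beta^h$ for $h>i$.

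**Step 4, restarting the later levels.** Let $l$ be the smallest level still carrying a reset. By Lemma 6, the front columns before $D(l,1)$ are satisfied. By (7), $y_l+f_{l,1}(y)\ge\frac74\beta^l$. Hence $D(l,1)$ enters and replaces $R(l)$. This happens for $l=i+1,\dots,n$.

The basis is now at rest in position $(t_1,\dots,t_{i-1},t_i+1,1,\dots,1)$, the lexicographic successor of the previous position. Therefore all $\prod_iN_i=q^{n(n-1)/2}$ positions occur. The multipliers found in the four steps satisfy (8). $\square$

## 6. Removing the Large Coefficients

The large numbers in Table 1 are powers of two, and they occur only as costs and as coefficients of $z$. Producing them by repeated doubling would take a linear number of extra rows and would spoil the constant $1/2$.

Håstad [13] and Alon and Vu [14] showed that $k$ equations with small coefficients can produce numbers with $\Theta(k\log k)$ binary digits. We need a version that supplies every intermediate power of two. Its proof uses the lines through a point in the same way as majority-logic decoding [15]. A *0/1 form* is a sum of distinct variables.

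**Lemma 7.** *Let $\kappa\ge2$ be a power of two. There is a system of $2\kappa^2+\kappa-1$ equations in $2\kappa^2+\kappa$ variables, each setting a 0/1 form to zero, with the following properties.*

1. *For each value of a distinguished variable $\theta$, the system has exactly one solution.*
2. *All components of this solution have absolute value at most $\kappa^{\kappa^2}|\theta|$.*
3. *For every integer $e\ge0$ with $2^e\le\kappa^{\kappa^2}$, some 0/1 form equals $-2^e\theta$ on all solutions.*

**Proof.** Take the affine plane of order $\kappa$, with points $P_0,\dots,P_{\kappa^2-1}$. Introduce a variable $v_P$ for each point and a variable $v_\Lambda$ for each of the $\kappa^2+\kappa$ lines. Put $\theta=v_{P_0}$. For every line, impose

$$v_\Lambda+\sum_{P\in\Lambda}v_P=0.$$

For $P\in\Lambda$, the form $\phi_{P,\Lambda}=v_\Lambda+\sum_{Q\in\Lambda\setminus\{P\}}v_Q$ then equals $-v_P$. The $\kappa+1$ forms belonging to one point involve disjoint sets of variables. For $0\le a\le\kappa^2-2$, impose

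$$v_{P_{a+1}}+\sum_{\Lambda\ni P_a,\ \Lambda\not\ni P_{a+1}}\phi_{P_a,\Lambda}=0.$$

The left-hand side is a 0/1 form, and the equation says that $v_{P_{a+1}}=\kappa v_{P_a}$. Hence $v_{P_a}=\kappa^a\theta$, which gives the first two properties. For the third, write $2^e=j\kappa^a$ with integers $1\le j\le\kappa$ and $0\le a<\kappa^2$, and add $j$ of the forms $\phi_{P_a,\Lambda}$. $\square$

Given $m$, let $\kappa\ge2$ be the least power of two such that

$$\kappa^{\kappa^2}\ge2\beta^m. \tag{9}$$

Take two systems from Lemma 7. The first has order $\kappa$ and distinguished variable $z$. The second has order $2\kappa$ and distinguished variable $\tau$. Together they have

$$K=10\kappa^2+3\kappa=O(m/\log m)$$

variables and $K-2$ *auxiliary equations*.

Let $n\le m$. Multiply each right-hand side in Table 1 by $\tau$ and move it to the left. Then replace the terms $-2\beta^iz$, $-\beta^i\tau$ and $-2\beta^i\tau$ by the forms of Lemma 7. Each inequality uses at most one form from each system. We obtain *coded inequalities* $a^TY\le0$, with all entries of $a$ in $E$, where $Y$ consists of $y_1,\dots,y_n$ and the $K$ variables of the two systems. If the auxiliary equations hold and $\tau>0$ is fixed, these are positive multiples of the inequalities of the counter in the coordinates $(y/\tau,z/\tau)$.

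**Lemma 8.** *Let a program with $m$ rows have $m-n-1$ "permanent" columns whose inequalities, taken as equations, define an affine space $\mathcal Y$ of dimension $n+1$. Assume that, in some affine coordinates on $\mathcal Y$, every inequality of the counter is represented by a column of the program, up to a positive factor.*

*Then there is a right-hand side for which the representatives of each admissible set, together with the permanent columns, form a strictly feasible basis. The multiplier of this basis is the point of $\mathcal Y$ whose coordinates are the multiplier in the counter.*

**Proof.** Restricting linear forms to the direction space of $\mathcal Y$ defines a surjection $\mathbb R^m\to\mathbb R^{n+1}$. The permanent columns form a basis of its kernel, and the representatives are mapped to positive multiples of the columns of the counter. Hence the sets in question are bases, with the stated multipliers.

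Take any preimage of the right-hand side of Lemma 5. In each of these finitely many bases, it has positive coefficients on the nonpermanent columns. Adding a large multiple of the sum of the permanent columns makes the other coefficients positive as well. $\square$

By Lemma 1, the run of Theorem 3 carries over to such a program when the representatives are numbered in the order of the counter, provided that no other column preceding them is ever violated. The permanent columns stay basic throughout.

**Theorem 4.** *Fix a finite set $E$ of integers containing 0 and 1, and put $q=|E|$. Let $H_E(m)$ be the greatest length of a run on a program (3) with $m$ rows, matrix entries and costs in $E$, and an arbitrary right-hand side. Then*

$$\frac{m^2}{2}-O\!\left(\frac{m^2}{\log m}\right)\le\log_qH_E(m)\le\frac{m^2}{2}+O\!\left(m^{3/2}\sqrt{\log m}\right).$$

*The lower bound is reached by Bland's rule, from a suitable feasible basis, on a program with costs 0 and 1.*

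**Proof.** The upper bound is Theorem 1 with $C=q$ and $M=(m+1)!\,\Delta^{m+1}$.

For the lower bound, let $m$ be large and put $n=m-K$. Use the coded inequalities as columns. As permanent columns, use $\tau\le1$ and the auxiliary equations written with $\le$. Their number is $K-1=m-n-1$. Lemma 8 and Theorem 3 give a run of length at least $q^{n(n-1)/2}$. $\square$

## 7. Long Runs on the BCC Grid

In problem (1), the matrix and the costs are prescribed. We choose only the target and the numbering of the steps.

**Theorem 5.** *Let $m$ be sufficiently large, and let $0<w/u\le m/\log m$. There are a generic target $b\in\mathbb B^m$ satisfying (2) and a numbering of the steps such that Bland's rule, started from the axis basis, makes at least*

$$2^{\,m^2/2-O(m^2/\log m)}$$

*pivots on problem (1). Every pivot strictly improves the objective, and every basic solution is integer, so it describes a path in the grid.*

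**Proof.** Use Section 6 with $E=\{0,1\}$ and $\beta=16$. Put

$$\ell=\lceil2w/u\rceil,\qquad n=m-K-\ell-1=m-O(m/\log m).$$

Extend $Y$ by variables $\sigma_1,\dots,\sigma_\ell$ and $\rho$, so that it has $m$ components. Write the multiplier of (1) as $\pi=-Y$. The inequalities of the step $2e_j$ and of the step $\mathbf 1-2a$, where $a\in\{0,1\}^m$, become

$$Y_j\ge-u/2\qquad\text{and}\qquad 2a^TY\le w+\mathbf 1^TY. \tag{10}$$

**Step 1, the permanent columns.** We take the following steps:

- the step $\mathbf 1$, whose equation is $\mathbf 1^TY=-w$;
- the steps $\mathbf 1-2a$ for the $K-2$ auxiliary equations $a^TY=0$;
- the $\ell$ positive axis steps in the coordinates $\sigma_1,\dots,\sigma_\ell$;
- the step $\mathbf 1-2a$ for which $a^TY$ is $\sigma_1$ plus the sum of all point variables of the second system.

When the first equation holds, the second inequality in (10) is equivalent to $a^TY\le0$. The axis steps give $\sigma_j=-u/2$. The point variables of the second system therefore have sum $u/2$, and

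$$0<\tau=\frac{u}{2\sum_{j=0}^{4\kappa^2-1}(2\kappa)^j}\le\frac u2\,\kappa^{-3\kappa^2}. \tag{11}$$

The variables $y,z$ remain free, and they determine all the others, with $\rho$ given by $\mathbf 1^TY=-w$. There are $K+\ell=m-n-1$ permanent columns. Represent each coded inequality $a^TY\le0$ by the step $\mathbf 1-2a$. The assumptions of Lemma 8 hold in the coordinates $(y/\tau,z/\tau)$.

**Step 2, the target.** Take the right-hand side given by Lemma 8. Add a large multiple of the permanent column $\mathbf 1$ to make it positive. Perturb it slightly to a generic rational vector with distinct components. Finally, scale it so that its components are even integers and all basic solutions are integer. These operations preserve the strict feasibility of the bases in Lemma 8. A permutation of the coordinates gives (2).

**Step 3, the remaining positive axis steps.** We show that, throughout the run of Theorem 3, every variable other than $\sigma_1,\dots,\sigma_\ell$ is greater than $-u/2$.

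By (8), (9), (11) and Lemma 7, the variables $y_j$ and those of the first system have absolute value at most

$$\kappa^{2\kappa^2}\tau\le\frac u2\,\kappa^{-\kappa^2}<\frac{u}{2m}.$$

In the second system, the point variables are positive and have sum $u/2$. No line contains all points, so every line variable is greater than $-u/2$. Each point lies on $2\kappa+1$ lines, so all variables of this system have sum $-\kappa u$. Consequently,

$$\rho>-w+\frac{\ell u}{2}+\kappa u-\frac u2>0.$$

By (10), the inequalities of all nonpermanent positive axis steps hold strictly along that run.

**Step 4, the run from the axis basis.** Number the positive axis steps and the permanent diagonal steps first. Continue with the representatives of the counter in their order, and put all other steps last. Let $\mathcal F$ be the initial part of this numbering, ending with the last front column.

The axis basis is contained in $\mathcal F$. Bland's rule enters only columns of $\mathcal F$ as long as one of them is violated. The costs are positive and the target is generic, so it reaches an optimal basis of the problem restricted to $\mathcal F$.

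Let $B_0$ consist of the permanent columns and the front columns. It is strictly feasible, and by Step 3 every other column of $\mathcal F$ has positive reduced cost at $B_0$. Thus $B_0$ is the only optimal basis of the restricted problem, and the run reaches it.

From $B_0$ onwards, Step 3 shows that the run follows Theorem 3. It visits at least $2^{n(n-1)/2}$ basic solutions. No pivot is degenerate, since the target is generic. $\square$

The assumption on $w/u$ includes every fixed pair of weights for large $m$, as well as the Euclidean weights $u=2$, $w=\sqrt m$. Some restriction is needed for a start from the axis basis, since that basis is already optimal when $w\ge mu/2$ [3].

**Corollary 1.** *Uniformly in the weights $u,w>0$, the greatest length of a run on problem (1), over all targets and feasible starting bases, is $2^{(1/2+o(1))m^2}$.*

**Proof.** The upper bound is Theorem 2. For the lower bound, carry out Steps 1 and 2 of the previous proof with $\ell=1$; these steps work for all positive weights. Number the representatives of the counter first, and start from $B_0$. Theorem 3 gives the required run. $\square$

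## 8. Conclusions

The relaxation of the BCC path problem can be solved in $m$ pivots, yet its longest simplex run has $2^{(1/2+o(1))m^2}$ distinct basic solutions. The constant $1/2$ has the same source in both bounds. Along a run, a basis is essentially determined by a triangular part of its matrix, and the counter passes through all triangular patterns of nearly full size. Theorem 4 shows that the same constant holds for general programs whose entries and costs lie in a fixed finite set of integers containing 0 and 1.

The error terms of our two bounds do not match. The lower bound also uses a numbering of the steps chosen for the purpose. We leave open the behavior of Bland's rule for the numbering used in [3], and that of Dantzig's rule on problem (1).
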